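# LOW-RANK ASYMMETRY AND THE CONJUGATE GRADIENT RATE FOR STRONGLY MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\mu$-strongly monotone, $L$-Lipschitz equation on $\mathbb R^n$ can be solved to a fixed relative accuracy with $O(\kappa)$ evaluations, where $\kappa=L/\mu$. If its Jacobians are symmetric, $O(\sqrt\kappa)$ evaluations suffice. We study the case in which the skew part of the Jacobian has rank at most $r$ almost everywhere, with unrestricted dimension and exact arithmetic. For affine equations, the rate $\sqrt\kappa$ survives up to a factor $O((r+1)\ln 2\kappa)$. For nonlinear equations, we prove that every method needs $c\min\{\kappa,\exp(cr^{1/7})\sqrt\kappa\}$ queries in the worst case, even if it is randomized and sees the Jacobians. Hence an asymmetry of rank $O(\ln^7\kappa)$ already rules out acceleration. If the map also has condition number at most $\Gamma$ in some unknown inner product, we give a randomized derivative-free method that uses $\sqrt\kappa\,\mathrm{poly}(r,\Gamma,\ln\kappa)$ evaluations. For suitable polylogarithmic $r$ and $\Gamma$, every deterministic derivative-free method needs $c\kappa/\ln^2\kappa$ evaluations on the same class.

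**Keywords.** Conjugate gradient rate; Derivative-free method; Low-rank perturbation; Nonlinear monotone equations; Oracle complexity.

## 1. INTRODUCTION

Conjugate gradient (CG) and quasi-Newton methods were designed to minimize a smooth function $f$, that is, to solve $\nabla f(x)=0$. On a convex quadratic with condition number $\kappa$, the CG method reduces the error by a fixed factor in $O(\sqrt\kappa)$ steps. Nesterov's method [2] extends this rate to all smooth strongly convex functions. The same search directions are now widely used for the problem

$$F(x)=0,\qquad x\in\Psi, \tag{1.1}$$

where $\Psi\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone but need not be a gradient.

Muhammad, Tammer, Awwal and Elster [1] give a typical construction. They begin with $F=\nabla f$ and combine the memoryless BFGS update with the Dai–Liao parameter [3]. This produces a direction $-B_kF(x_k)$, in which $B_k$ is a symmetric rank-two correction of a multiple of the identity. The hyperplane projection of Solodov and Svaiter [4] then gives global convergence without any symmetry of the Jacobian $F'$. Their examples remain close to the symmetric case in terms of rank. In their last test problem, $F'-F'^T$ has rank two. In their $\ell_1$-regularized problem, its rank is at most twice the number of measurements, while its range changes from point to point (see Section 4). This leads us to ask whether the CG rate can be retained when the asymmetry has low rank.

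For general $\mu$-strongly monotone, $L$-Lipschitz maps, the extragradient method needs $O(\kappa\ln(1/\varepsilon))$ evaluations, where $\kappa=L/\mu$ [5, 6]. The dependence on $\kappa$ is optimal in high dimension [7, 8]. Lower bounds for methods that use derivatives were recently obtained by Jang and Ryu [9] and by Jiang and Yoon [10]. These results do not restrict the rank of the asymmetry. The quasi-Newton method of Jiang and Mokhtari [6] eventually beats the extragradient rate, but it assumes a Lipschitz Jacobian and its bound depends on the dimension.

The evidence on low-rank asymmetry is favorable. Beckermann and Reichel [11] showed that nearly symmetric linear systems admit short recurrences. Gladin et al. [12] and Xu [13] obtained essentially the rates of unconstrained minimization for saddle problems with one small block of variables and for programs with few constraints. In those problems, the asymmetry is tied to a fixed, known subspace. Azizian et al. [14] related local acceleration to the shape of the spectrum. To our knowledge, the global complexity under a pointwise rank bound has not been studied.

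We prove three results for strongly monotone Lipschitz maps with $\operatorname{rank}(F'-F'^T)\le r$ almost everywhere. They concern the number of queries needed to reduce the error by a fixed factor, in exact arithmetic and unrestricted dimension.

1. Every method needs $c\min\{\kappa,\exp(cr^{1/7})\sqrt\kappa\}$ queries, even with randomization and derivatives (Theorem 3.1). For $r\ge C\ln^7\kappa$, the complexity is therefore $\Theta(\kappa)$. For affine maps, in contrast, it is $O((r+1)\sqrt\kappa\ln2\kappa)$.
2. Suppose also that $F$ has condition number at most $\Gamma$ in an inner product unknown to the method. Then a randomized derivative-free method needs only $\sqrt\kappa\,\mathrm{poly}(r,\Gamma,\ln\kappa)$ evaluations (Theorem 2.1).
3. On this smaller class, with suitable $r=O(\ln^3\kappa)$ and $\Gamma=O(\ln^2\kappa)$, every deterministic derivative-free method needs $c\kappa/\ln^2\kappa$ evaluations (Theorem 3.2). This includes the method of [1].

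The last two results give a nearly quadratic gap between deterministic and randomized methods for a single strongly monotone equation. Gaps between such methods are known in other settings, including finite sums [15] and nonsmooth nonconvex minimization [16].

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_S^2=\langle x,Sx\rangle$. The letters $c$ and $C$ denote positive absolute constants. Section 2 presents the method and its convergence. Section 3 constructs the worst-case problems. Section 4 returns to the $\ell_1$-regularized problem, and Section 5 concludes.

## 2. A RANDOMIZED SUBSPACE PROJECTION METHOD AND ITS GLOBAL CONVERGENCE

**Definition 2.1.** The class $\mathcal F(\mu,L,r)$ consists of the maps $F:\mathbb R^n\to\mathbb R^n$, for all $n$, that satisfy

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|$$

for all $x,y$, and have *asymmetry rank* at most $r$. The last condition means that $\operatorname{rank}(F'(x)-F'(x)^T)\le r$ for almost every $x$. Here $0<\mu\le L$.

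**Definition 2.2.** A map in $\mathcal F(\mu,L,r)$ belongs to $\mathcal F(\mu,L,r,\Gamma)$ if there is a symmetric positive definite matrix $S$ such that, for all $x,y$,

$$\langle F(x)-F(y),x-y\rangle\ge\|x-y\|_S^2,\qquad \|F(x)-F(y)\|_{S^{-1}}\le\Gamma\|x-y\|_S. \tag{2.1}$$

**Assumption 2.1.** The unique zero $x^*$ of $F$ lies in $\Psi$.

A method knows $n$, $\Psi$, a starting point $x_0$ and the parameters of the class, but not $S$. It may query any point of $\mathbb R^n$, and only queries are counted. A *derivative-free* method receives values of $F$. An *$\varepsilon$-solution* is a point $\bar x\in\Psi$ with $\|\bar x-x^*\|\le\varepsilon\|x_0-x^*\|$.

In this section we scale $F$ so that $L=1$ and $\mu=1/\kappa$. Since $S=\mu I$ is always admissible with $\Gamma=\kappa$, we assume $1\le\Gamma\le\kappa$.

**Lemma 2.1.** *Suppose that uniformly Lipschitz maps of asymmetry rank at most $r$ converge locally uniformly on an open set. Then the limit has asymmetry rank at most $r$ on that set.*

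*Proof.* Put $s=\lfloor r/2\rfloor+1$. The rank condition says that the $s$-th exterior power of $\sum_j dF_j\wedge dx_j$ vanishes. The coefficients of this power are linear combinations of the $s\times s$ minors of $F'$. Under the stated convergence, these minors converge weakly-$*$ in $L^\infty$ [17, Chapter 8]. $\square$

The next lemma treats linear systems. Its proof uses Faber polynomials weighted by a perturbation determinant.

**Lemma 2.2.** *Let $\tilde J=H+K+\Delta$, where $H$ is symmetric, $\mu I\preceq H\preceq I$, $K$ is skew-symmetric, $\operatorname{rank}K\le r$, $\|K\|\le1$ and $\|\Delta\|\le\mu/8$. For $\delta\in(0,1]$, put*

$$m=\left\lceil3\sqrt\kappa\,\ln\frac{2(4\kappa)^{2r+1}}{\delta}\right\rceil. \tag{2.2}$$

*Then there is a real polynomial $p$ of degree at most $m$ with $p(0)=1$ and $\|p(\tilde J)\|\le\delta$.*

*Proof.* Let $\mathcal E\subset\mathbb C$ be the ellipse with foci $\mu$ and $2$ that passes through $\mu/2$. Its length is at most $2\pi$, and its distance from $[\mu,2]$ is $\mu/2$. Put $B=H+\Delta$. On and outside $\mathcal E$, we have $\|(zI-B)^{-1}\|\le3\kappa$, and the functions

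$$D(z)=\det\big(I-(zI-B)^{-1}K\big),\qquad N(z)=\operatorname{adj}\big(I-(zI-B)^{-1}K\big)(zI-B)^{-1}$$

are analytic. For large $|z|$, we have $N(z)=D(z)(zI-\tilde J)^{-1}$.

At most $r$ singular values of a rank-$r$ perturbation of $I$ exceed one. Hence $|D|\le(4\kappa)^r$ and $\|N\|\le(4\kappa)^{r+1}$. Since $1/D(0)=\det(I-\tilde J^{-1}K)$ and $\|\tilde J^{-1}\|\le8\kappa/7$, we also have $|D(0)|\ge(4\kappa)^{-r}$.

Let $w$ map the exterior of $\mathcal E$ conformally onto $\{|w|>1\}$, fixing infinity. With $\beta=\mu/(2-\mu)$,

$$\ln|w(0)|=\operatorname{arcosh}(1+2\beta)-\operatorname{arcosh}(1+\beta)\ge\frac{\beta}{\sqrt{(1+2\beta)^2-1}}\ge\frac1{3\sqrt\kappa}.$$

Let $q$ be the polynomial part of $Dw^m$ at infinity, so that $Dw^m-q=O(1/z)$. We apply Cauchy's formula on a large circle, replace $q$ by $Dw^m$, and shrink the contour. This gives

$$q(\tilde J)=\frac1{2\pi i}\oint_{\mathcal E}w^mN\,dz,\qquad q(0)=D(0)w(0)^m+\frac1{2\pi i}\oint_{\mathcal E}Dw^m\,\frac{dz}z.$$

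Thus $\|q(\tilde J)\|\le(4\kappa)^{r+1}$, and (2.2) yields

$$|q(0)|\ge(4\kappa)^{-r}e^{m/(3\sqrt\kappa)}-(4\kappa)^{r+1}\ge(4\kappa)^{r+1}/\delta.$$

Taking the real parts of the coefficients of $q/q(0)$ gives $p$. $\square$

**Remark 2.1.** If $F\in\mathcal F(\mu,L,r)$ is affine, products with its matrix are differences of values. By Lemma 2.2 with $\delta=\varepsilon/\kappa$, GMRES [18] followed by projection onto $\Psi$ finds an $\varepsilon$-solution in $O\big(\sqrt\kappa\,((r+1)\ln2\kappa+\ln(1/\varepsilon))\big)$ evaluations.

For nonlinear $F$, we precondition with a single frozen difference operator

$$\mathcal D(v)=\frac{F(y+hv)-F(y)}h,\qquad\|v\|=1.$$

Fix $\delta=(4\kappa)^{-3}/40$, define $m$ by (2.2), and put $\delta_1=\delta/(8\kappa\sqrt m)$. We call $(y,h)$ *regular* if there is a matrix $J$, with symmetric part $H$ and skew part $K$, such that

$$H\succeq\mu I,\qquad\|J\|\le1,\qquad\operatorname{rank}K\le r,\qquad\sup_{\|v\|=1}\|\mathcal D(v)-Jv\|\le\delta_1. \tag{2.3}$$

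A random pair is usually regular. This is a form of quantitative differentiation (compare [19]).

**Lemma 2.3.** *For each $\alpha\in(0,1)$, there is an integer $M=M(n,\kappa,r,\alpha)$ with the following property. Choose $j\in\{0,\dots,M-1\}$ uniformly. Let $y$ be the center of a uniformly chosen dyadic subcube of $[0,1]^n$ of side $2^{-j}$, and let $h=2^{-j-1}$. Then, for every $F\in\mathcal F(\mu,1,r)$ on $\mathbb R^n$, the pair $(y,h)$ is regular with probability at least $1-\alpha$.*

*Proof.* Let $J_j$ be the function on $[0,1]^n$ obtained by averaging $F'$ over the dyadic cubes of side $2^{-j}$. We measure such functions in $L^2$, using the Frobenius norm.

We claim that there is an integer $s=s(n,\kappa,r)$ such that $\|J_s-J_0\|_{L^2}^2\le1/s$ implies regularity of the pair associated with the whole cube. Otherwise, choose a counterexample $F_s$ for every $s$, normalized to vanish at the center. A subsequence converges uniformly on the cube. For fixed $j$ and $s\ge j$, we have $\|J_j-J_0\|_{L^2}\le\|J_s-J_0\|_{L^2}$. Hence all dyadic averages of the derivative of the limit coincide, and the limit is affine. By Lemma 2.1, its matrix $J$ satisfies the first three conditions in (2.3). Uniform convergence gives the fourth for large $s$, a contradiction.

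The $J_j$ form a martingale, so $\sum_{j\ge0}\|J_{j+s}-J_j\|_{L^2}^2\le sn$. The class is invariant under the rescaling $F\mapsto F(a+t\,\cdot)/t$, so the claim applies to every dyadic cube. By Markov's inequality, the random pair fails to be regular with probability at most $s^2n/M$. Take $M\ge s^2n/\alpha$. $\square$

For $\varepsilon\in(0,1)$, put

$$G=4\Gamma,\qquad\ell=\ln(2\kappa/\varepsilon),\qquad T=\lceil576\,rG^7+32\,G^3\ell\rceil+1.$$

---

**Algorithm 1: Randomized subspace projection**

**Input:** A point $x_0$ and numbers $\varepsilon,\alpha\in(0,1)$. Set $Tol:=\varepsilon\|F(x_0)\|/\kappa$, $X_0:=\{0\}$ and $t:=0$.

**Step 1:** Draw $(y,h)$ as in Lemma 2.3.

**Step 2:** If $\|F(x_t)\|\le Tol$ or $t=T$, return the projection $P_\Psi(x_t)$.

**Step 3:** Perform $m$ steps of GMRES from zero with right-hand side $F(x_t)$, using $\mathcal D(v)$ as the product with each Arnoldi vector $v$. Stop earlier if the Arnoldi process terminates. Call the result $d_t$, and set $X_{t+1}:=X_t+\operatorname{span}\{d_t\}$.

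**Step 4:** Use the ellipsoid method to find $x_{t+1}\in x_0+X_{t+1}$ with $\|P_{X_{t+1}}F(x_{t+1})\|\le\delta\,Tol$.

**Step 5:** Set $t:=t+1$ and go to Step 2.

---

**Lemma 2.4.** *Let $F\in\mathcal F(\mu,1,r)$.*

(i) *Step 4 requires $O((t+1)^2\ell)$ evaluations.*

(ii) *If (2.3) holds, then $\|Jd_t-F(x_t)\|\le2\delta\|F(x_t)\|$.*

*Proof.* (i) The map $g(\xi)=P_{X_{t+1}}F(x_0+\xi)$ is $\mu$-strongly monotone and $1$-Lipschitz on $X_{t+1}$. Its zero $\xi^*$ has norm at most $\kappa\|F(x_0)\|$. Start from the ball of twice that radius, and cut through each center $\xi$ with normal $g(\xi)$.

We have $\langle g(\xi),\xi-\xi^*\rangle\ge\mu\|g(\xi)\|^2$. Hence, as long as $\|g(\xi)\|>\delta\,Tol$, the cut retains the ball of radius $\mu\delta\,Tol$ about $\xi^*$. In dimension $j$, each step multiplies the volume by at most $e^{-1/(2j+2)}$. The bound follows.

(ii) As in the analysis of finite-difference GMRES [20], put $\Delta=\sum_j(\mathcal D(v_j)-Jv_j)v_j^T$, where the $v_j$ are the Arnoldi vectors at which $\mathcal D$ is evaluated. Step 3 is exact GMRES for $J+\Delta$, and $\|\Delta\|\le\sqrt m\,\delta_1=\delta/(8\kappa)$. Lemma 2.2 gives $\|(J+\Delta)d_t-F(x_t)\|\le\delta\|F(x_t)\|$. In particular, $\|d_t\|\le3\kappa\|F(x_t)\|$, and the assertion follows. $\square$

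**Theorem 2.1.** *Let $F\in\mathcal F(\mu,L,r,\Gamma)$ satisfy Assumption 2.1. In exact arithmetic, Algorithm 1 returns an $\varepsilon$-solution of (1.1) with probability at least $1-\alpha$. It uses*

$$O\big(T(r+1)\sqrt\kappa\,\ln2\kappa+T^3\ell\big)$$

*evaluations of $F$, where $T=O(r\Gamma^7+\Gamma^3\ell)$ and $\ell=\ln(2\kappa/\varepsilon)$. This count does not depend on $n$ or $\alpha$.*

*Proof.* The count follows from (2.2) and Lemma 2.4(i). If $\|F(x_t)\|\le Tol$, then $\|x_t-x^*\|\le\varepsilon\|x_0-x^*\|$, and projection onto $\Psi$ does not increase the error. It therefore suffices to show that, for a regular pair, the residual test succeeds by iteration $T$.

We first compare $J$ with $S$. Strong monotonicity and (2.1) give $S\succeq(\mu/\Gamma)I\succeq\kappa^{-2}I$. Hence $\|\mathcal D(v)-Jv\|_{S^{-1}}\le\frac12\|v\|_S$ for unit $v$. Together with (2.1), this implies

$$\tfrac12S\preceq H\preceq2\Gamma S,\qquad\|S^{-1/2}KS^{-1/2}\|\le2\Gamma.$$

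For the analysis, multiply points and directions by $H^{1/2}$ and values of $F$ by $H^{-1/2}$. In these coordinates, $J=I+K$, where $K$ is skew-symmetric, $\operatorname{rank}K\le r$ and $\|K\|\le G$.

Consider an iteration at which the residual test fails. Write $g=F(x_t)$, $e=x_t-x^*$ and $\gamma=G^{-3/2}$. By (2.1) and the comparison above,

$$\langle g,e\rangle\ge\gamma\|g\|\,\|e\|. \tag{2.4}$$

The change of coordinates enlarges relative errors by at most $\sqrt\kappa$. Thus Step 4 and Lemma 2.4(ii) give

$$\|P_{X_t}g\|\le\delta'\|g\|,\qquad\|Jd_t-g\|\le\delta'\|g\|,\qquad\delta':=2\sqrt\kappa\,\delta\le\frac\gamma{40G}. \tag{2.5}$$

Decompose $d_t=\xi+v$ with $\xi\in X_t$ and $v\perp X_t$. Since $\langle\xi,Jd_t\rangle=\|\xi\|^2+\langle\xi,Kv\rangle$, we obtain $\|\xi\|\le\|Kv\|+2\delta'\|g\|$. The identity $g-v=Kv+J\xi-(Jd_t-g)$ then yields

$$\|g-v\|\le3G\|Kv\|+\frac\gamma8\|g\|. \tag{2.6}$$

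In particular, $v\ne0$. The vectors $v/\|v\|$ from different iterations are orthonormal.

Call the iteration *exceptional* if $\|Kv\|>\gamma\|v\|/(24G)$. The squared Frobenius norm of $K$ is at most $rG^2$, so there are at most $576\,rG^7$ exceptional iterations.

At any other iteration, (2.6) gives $\|v\|\le\frac97\|g\|$ and $\|g-v\|\le\frac27\gamma\|g\|$. By (2.4),

$$\langle v,e\rangle\ge\tfrac57\gamma\|g\|\,\|e\|\ge\tfrac12\gamma\|v\|\,\|e\|.$$

Let $\rho_t=\operatorname{dist}(x^*,x_0+X_t)\le\|e\|$. These numbers never increase, and at a nonexceptional iteration

$$\rho_{t+1}^2=\rho_t^2-\frac{\langle v,e\rangle^2}{\|v\|^2}\le\Big(1-\frac{\gamma^2}4\Big)\rho_t^2. \tag{2.7}$$

Finally, (2.4) and (2.5) give $\gamma\|e\|\le\rho_t+\delta'\|e\|$, so $\|e\|\le2\rho_t/\gamma$. Returning to the original norm of $F$, we find

$$Tol<\|F(x_t)\|\le2\sqrt\kappa\,\rho_t/\gamma,\qquad\rho_0\le\kappa\|F(x_0)\|.$$

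Thus $\rho_t/\rho_0>\varepsilon/(16\kappa^4)$ whenever the residual test fails. By (2.7), at most $8G^3\ln(16\kappa^4/\varepsilon)\le32G^3\ell$ nonexceptional iterations precede such a $t$. Hence $t<T$. $\square$

**Remark 2.2.** The integer $M$ depends on $n$, and our proof does not make it explicit. The step $h$ can be extremely small, so Theorem 2.1 makes no claim about floating-point arithmetic. If exact products with $F'(y)$ are available at one point where the rank condition holds, they can replace $\mathcal D$, and the method becomes deterministic.

## 3. WORST-CASE TEST PROBLEMS

We construct two families of problems, both with $x_0=0$ and $\Psi=\mathbb R^n$. Within each family, $\|x^*\|$ is fixed. By translation and dilation, the conclusions also hold for feasible sets that contain a ball about the starting point, such as the nonnegative orthant with an interior start.

**Problem 1: randomized methods with derivatives.**

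A *local query* at $x$ returns any information determined by the values of $F$ in an arbitrarily small neighborhood of $x$. Examples are $F(x)$ and all derivatives that exist at $x$.

We use a regularized maximum over a simplex, as in [7, 21], with a regularizer that is not a gradient. Its model is the skew matrix $(\operatorname{sign}(i-j))_{i,j}$, which is a sum of planar rotations indexed by dyadic intervals. We switch off each rotation when the mass of its interval is small compared with the mass to its right. Only polylogarithmically many rotations then act at any point.

For $\xi\in\mathbb R^2$, write $\xi^\perp=(-\xi_2,\xi_1)$. Choose $C^1$ functions $\chi$ and $\psi$ on $[0,\infty)$ as follows:

- $\chi=0$ on $[0,1]$, $\chi=1$ on $[2,\infty)$, and $0\le\chi'\le2$;
- $\psi(s)=2s$ on $[0,2]$, $\psi$ is constant on $[3,\infty)$, and $0\le\psi'\le2$.

Define

$$\varphi(\xi)=\chi(\|\xi\|)\,\xi^\perp+\psi(\|\xi\|)\,\xi/\|\xi\|,\qquad\varphi(0)=0.$$

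The second term is the gradient of a convex function and has Jacobian $2I$ for $\|\xi\|\le2$. The symmetric part of the Jacobian of the first term has norm at most $2$ and vanishes for $\|\xi\|\ge2$. Thus $\varphi$ is monotone. Moreover, $\varphi(\xi)=2\xi$ for $\|\xi\|\le1$, and there is an absolute constant $C_0\ge1$ with

$$\|\varphi(\xi)\|\le3\|\xi\|,\qquad\|\varphi(\xi)-\xi^\perp\|\le C_0,\qquad\|\varphi(\xi)-\varphi'(\xi)\xi\|\le C_0. \tag{3.1}$$

Fix integers $d\ge0$ and $b\ge1$, and put

$$k=b2^d,\qquad\eta=\frac1{2(d+1)},\qquad\omega=\frac1{16C_0^2(d+1)^5},\qquad w_h=(1-\eta)^{-h}.$$

Note that $1\le w_h\le2$ for $0\le h\le d$. Divide $\{1,\dots,k\}$ into $b$ consecutive *blocks* of length $2^d$. A *node* $v$ is a dyadic subinterval of a block, of length $2^{h(v)}$ with $1\le h(v)\le d$.

For $p\in\mathbb R^k$, let $E_vp\in\mathbb R^2$ consist of the sums of $p$ over the left and right halves of $v$. Put

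$$T_vp=\sum_{i>\max v}p_i,\qquad\tau_v=\omega(T_vp+2^{-d}).$$

Let $a_j$ be the indicator vector of $\{i:i>j2^d\}$, and let $o_i=2^{-d}i+2\lceil2^{-d}i\rceil$. Define

$$A(p)=p+\sum_vw_{h(v)}E_v^T\Big[\tau_v\,\varphi\Big(\frac{E_vp}{\tau_v}\Big)+\eta E_vp\Big]+\sum_{j=1}^{b-1}\langle a_j,p\rangle a_j+o. \tag{3.2}$$

This map is $C^1$ near $\Sigma=\{p\ge0:\sum_ip_i\le1\}$.

**Lemma 3.1.** *For every $p\in\Sigma$, the following hold.*

(i) $\operatorname{rank}(A'(p)-A'(p)^T)\le C_1d^7$, *where $C_1$ is absolute.*

(ii) $\langle u,A'(p)u\rangle\ge\|u\|^2$ *for all $u\in\mathbb R^k$.*

(iii) *If $p_i=0$ for all $i>j$, then $A_l(p)\ge A_j(p)+2^{-d-1}$ for all $l>j$.*

(iv) *If $\sum_ip_i=1$, then $\|A(p)\|_\infty\le21\,bk\max_ip_i$.*

*Proof.* (i) Call $v$ *active* if $\|E_vp\|>\tau_v$. Traverse the nodes of one height from right to left. Passing an active node multiplies $T_vp+2^{-d}$ by more than $1+\omega$, and this quantity stays between $2^{-d}$ and $1+2^{-d}$. Since $\log_2(1+\omega)\ge\omega$, the total number of active nodes is at most

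$$n_{\rm act}:=d(d+1)/\omega.$$

An inactive node contributes the symmetric matrix $w_{h(v)}(2+\eta)E_v^TE_v$ to $A'(p)$. An active node contributes a matrix of rank at most two. All other terms have symmetric Jacobians. The asymmetry therefore has rank at most $4n_{\rm act}\le C_1d^7$.

(ii) Put $U^2=\sum_v\|E_vu\|^2+\sum_j\langle a_j,u\rangle^2$. The set of indices to the right of $v$ is a disjoint union of the later blocks and at most $d$ right halves of nodes. Hence $|T_vu|\le\sqrt{d+1}\,U$.

The derivative of $\tau\varphi(\xi/\tau)$ with respect to $\tau$ has norm at most $C_0$ by (3.1), and it vanishes at inactive nodes. Using the monotonicity of $\varphi$, we obtain

$$\begin{aligned}\langle u,A'(p)u\rangle&\ge\|u\|^2+\eta U^2-2C_0\omega\sum_{v\text{ active}}|T_vu|\,\|E_vu\|\\&\ge\|u\|^2+\Big(\eta-2C_0\omega\sqrt{(d+1)n_{\rm act}}\Big)U^2.\end{aligned}$$

The last coefficient is nonnegative by the choice of $\omega$.

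(iii) Fix $i\ge j$. Every node containing $i$ has $\tau_v=\omega2^{-d}$. Replacing $\tau_v\varphi(E_vp/\tau_v)$ by $(E_vp)^\perp$ at these nodes changes $A_i(p)$ by at most

$$2dC_0\omega2^{-d}\le2^{-d-2}.$$

Let $m_h$ be the sum of $p$ over the dyadic interval of length $2^h$ containing $i$, so that $m_0=p_i$. After the replacement, the node of height $h$ contributes

$$w_h(m_h-m_{h-1}+\eta m_{h-1})=w_hm_h-w_{h-1}m_{h-1}$$

to coordinate $i$. This is immediate if $i$ lies in the right half. If $i$ lies in the left half, it holds because the right half has zero mass.

The first two terms of (3.2) therefore add up to $w_dm_d\in[0,2]$ in coordinate $i$. This number depends only on the block of $i$. The third term is nondecreasing in $i$. Finally, $o_l-o_j\ge2^{-d}$, with an additional $2$ if the blocks differ. This proves (iii).

(iv) Let $P=\max_ip_i$. A node of height $h$ contributes at most $8\cdot2^hP$ in absolute value. Thus $|A_i(p)|\le17\cdot2^dP+4b$. Now use $2^d\le k$ and $kP\ge1$. $\square$

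Put $\mu_0=1/(84bk)$. Let $p^*$ solve the variational inequality for the strongly monotone map $p/\mu_0+A(p)$ on the simplex $\{p\ge0:\sum_ip_i=1\}$. If $P=p_i^*$ is its largest coordinate, then

$$P/\mu_0+A_i(p^*)\le p_l^*/\mu_0+A_l(p^*)\quad\text{for every }l.$$

Lemma 3.1(iv) gives $p_l^*\ge P/2$. Consequently, for some $\lambda^*$,

$$\frac1{2k}\le p_l^*\le\frac2k\quad(1\le l\le k),\qquad p^*/\mu_0+A(p^*)=\lambda^*\mathbf 1. \tag{3.3}$$

Set

$$R=\|p^*\|/\mu_0\le\sqrt{2/k}\,/\mu_0,\qquad\lambda=\lambda^*+2R,\qquad R_1=1+\|A(0)-\lambda\mathbf 1\|_\infty.$$

We now hide the coordinates by a rotation and make distant queries uninformative, following the general approach of [15, 22]. Let $Q=(q_1,\dots,q_k)\in\mathbb R^{n\times k}$ have orthonormal columns, and let

$$\mathcal K=\Big\{(p,\zeta)\in\mathbb R^k\times\mathbb R^n:\ p\ge0,\ \sum_ip_i+\|\zeta\|\le1\Big\}.$$

For $x\in\mathbb R^n$, let $(p,\zeta)$ be the unique solution of

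$$0\in\big(A(p)-\lambda\mathbf 1+Q^Tx,\ \zeta-2x\big)+N_{\mathcal K}(p,\zeta), \tag{3.4}$$

where $N_{\mathcal K}$ is the normal cone. The test map is

$$F_Q(x)=\mu_0x-Qp+2\zeta.$$

Define $F_Q^{(j)}$ in the same way, with the extra constraints $p_l=0$ for $l>j$. It depends on $Q$ only through $q_1,\dots,q_j$.

**Lemma 3.2.** *The following hold.*

(i) $F_Q\in\mathcal F(\mu_0,6,C_1d^7)$.

(ii) *The zero of $F_Q$ is $x^*=Qp^*/\mu_0$, and $\|x^*\|=R$.*

(iii) *Suppose that $\|x\|>R_1$, or that $|\langle q_l,x\rangle|<2^{-d-2}$ for all $l\ge j$. Then $F_Q=F_Q^{(j)}$ near $x$.*

*Proof.* (i) Put $\tilde A(p,\zeta)=(A(p)-\lambda\mathbf 1,\zeta)$ and $Wx=(-Q^Tx,2x)$. By Lemma 3.1(ii), the map $z=(\tilde A+N_{\mathcal K})^{-1}$ is everywhere defined, monotone and $1$-Lipschitz. Since

$$F_Q(x)=\mu_0x+W^Tz(Wx),\qquad\|W\|^2=5,$$

the monotonicity and Lipschitz bounds follow.

For the rank, put $y(u)=z(u)+u-\tilde A(z(u))$, so that $z(u)=P_{\mathcal K}(y(u))$. The map $y$ has the Lipschitz left inverse $y\mapsto y-P_{\mathcal K}y+\tilde A(P_{\mathcal K}y)$. Preimages of null sets under $y$ are therefore null. Since $P_{\mathcal K}$ is a Lipschitz gradient, it has a symmetric derivative $\Pi$ at $y(u)$ for almost every $u$.

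Write $Z=z'(u)$ and $Y=y'(u)=Z+I-\tilde A'Z$. Then $Z=\Pi Y$, so $Z^TY$ is symmetric. This means that

$$Z^T-Z=Z^T(\tilde A'-\tilde A'^T)Z.$$

Thus $z$ has asymmetry rank at most $C_1d^7$. By Fubini's theorem, the same holds for $x\mapsto\mu_0x+W^Tz(Wx+a)$ for almost every $a$. Let $a\to0$ and apply Lemma 2.1.

(ii) At $x=x^*$ and $(p,\zeta)=(p^*,0)$, the vector in (3.4) equals $(-2R\mathbf 1,-2x^*)$ by (3.3). For $(p',\zeta')\in\mathcal K$, its inner product with $(p'-p^*,\zeta')$ is

$$2R\Big(1-\sum_ip_i'\Big)-2\langle x^*,\zeta'\rangle\ge0.$$

Hence $(p^*,0)$ solves (3.4), and $F_Q(x^*)=0$.

(iii) Suppose that $\|x\|>R_1$, and put $\hat x=x/\|x\|$. Evaluate the vector in (3.4) at $(0,\hat x)$. Its inner product with $(p',\zeta'-\hat x)$ is at least

$$-(R_1-1+\|x\|)\sum_ip_i'+(2\|x\|-1)(1-\|\zeta'\|)\ge0.$$

Thus $(0,\hat x)$ solves both the full and the restricted problem.

In the other case, take the solution of the restricted problem. By Lemma 3.1(iii), coordinate $l>j$ of $A(p)-\lambda\mathbf 1+Q^Tx$ is at least coordinate $j$. For any point of $\mathcal K$, move all mass from the coordinates $l>j$ to coordinate $j$. The result lies in the restricted set, and its inner product with the vector in (3.4) is no larger. Hence the restricted solution also solves (3.4). Both conditions on $x$ are open, which proves the assertion. $\square$

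**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every $r\ge0$ and $\kappa=L/\mu\ge504$, there are a dimension $n$ and a probability distribution on the maps in $\mathcal F(\mu,L,r)$ on $\mathbb R^n$ such that any randomized method making at most*

$$c\,\min\big\{\kappa,\ \exp(cr^{1/7})\sqrt\kappa\big\}$$

*local queries finds a $\frac1{10}$-solution with probability at most $\frac1{10}$.*

*Proof.* Choose the largest integer $d\ge0$ with $C_1d^7\le r$ and $504\cdot2^d\le\kappa$. Put $b=\lfloor\sqrt{\kappa/(504\cdot2^d)}\rfloor$. Then $6/\mu_0=504b^22^d\le\kappa$, so $(\mu/\mu_0)F_Q\in\mathcal F(\mu,L,r)$. Also,

$$k\ge\tfrac12\sqrt{2^d\kappa/504}.$$

By the maximality of $d$, it suffices to treat methods that make $N\le k/2$ queries to $F_Q$.

Draw $Q$ uniformly, and fix the random choices of the method. Consider a simulated run in which query $j$ is answered from $F_Q^{(j)}$. Denote its queries by $x^1,\dots,x^N$ and its output by $x^{N+1}$.

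Each $x^j$ depends only on $q_1,\dots,q_{j-1}$. Given these vectors, each $q_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension greater than $n-k$. Put

$$\beta=\min\{2^{-d-3}/R_1,\ 1/(8k\mu_0R)\},$$

which does not depend on $n$. By Chebyshev's inequality,

$$|\langle q_l,x^j\rangle|\le\beta\|x^j\|\qquad(1\le j\le N+1,\ \ j\le l\le k) \tag{3.5}$$

fails with probability at most $k^2/(\beta^2(n-k))$. This is at most $1/10$ for large $n$.

Assume (3.5). By Lemma 3.2(iii) and induction, the simulated and actual runs coincide. If $\|x^{N+1}\|>2R$, the error exceeds $R$. Otherwise, (3.3) and (3.5) give

$$\langle q_l,x^*-x^{N+1}\rangle\ge\frac1{4k\mu_0}\qquad(l>N).$$

There are at least $k/2$ such indices, so

$$\|x^{N+1}-x^*\|\ge\frac{\sqrt{k/2}}{4k\mu_0}\ge\frac R8.$$

In either case, the output is not a $\frac1{10}$-solution. Averaging over the random choices of the method finishes the proof. $\square$

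**Remark 3.1.** For $r\ge C\ln^7\kappa$, Theorem 3.1 matches the $O(\kappa)$ extragradient bound up to a constant. In particular, for any fixed $\theta>0$, no method has complexity $\mathrm{poly}(r)\,\kappa^{1-\theta}$ on $\mathcal F(\mu,L,r)$.

**Problem 2: deterministic derivative-free methods.**

We use two classical results.

- *Johnson–Lindenstrauss* [23]: for $\epsilon\in(0,1)$, any $N\ge2$ Euclidean points can be mapped into dimension $O(\epsilon^{-2}\ln N)$ so that all distances are multiplied by factors in $[1,1+\epsilon]$.
- *Kirszbraun* [24]: a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant.

Their combination goes back to [23]. We apply it in Minty's parametrization of a monotone graph [25].

**Lemma 3.3.** *Let $F_0$ be affine, with a matrix whose symmetric part is $I$ and whose norm is at most $\nu$. Given $N\ge2$ points, there is a map $F$ that agrees with $F_0$ at these points, is $\frac18$-strongly monotone and $8\nu^2$-Lipschitz, and satisfies*

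$$\operatorname{rank}(F'-\nu I)\le C\nu^2\ln N\quad\text{almost everywhere.}$$

*Proof.* At the given points, put $y=\nu x+F_0(x)$ and $y^-=\nu x-F_0(x)$. Let $\Delta$ denote a difference between two points. Then

$$\|\Delta y\|^2-\|\Delta y^-\|^2=4\nu\|\Delta x\|^2\ge\|\Delta y\|^2/\nu.$$

Thus $y\mapsto y^-$ has Lipschitz constant at most $1-1/(2\nu)$.

Apply the Johnson–Lindenstrauss theorem to the points $y$ with $\epsilon=1/(4\nu)$. By Kirszbraun's theorem, extend both the embedding and the map from the embedded points to the $y^-$. Their composition $V$ extends $y\mapsto y^-$, factors through dimension $O(\nu^2\ln N)$, and has Lipschitz constant at most $a=1-1/(4\nu)$.

For each $x$, the equation $y+V(y)=2\nu x$ has a unique solution $y(x)$, which is Lipschitz in $x$. Set

$$F(x)=\nu x-V(y(x))=\tfrac12\big(y(x)-V(y(x))\big).$$

This map interpolates $F_0$, and the factorization of $V$ gives the rank bound. For arbitrary pairs of points,

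$$\langle\Delta F,\Delta x\rangle=\frac{\|\Delta y\|^2-\|\Delta V\|^2}{4\nu}\ge\nu\,\frac{1-a}{1+a}\|\Delta x\|^2,\qquad\|\Delta F\|\le\nu\,\frac{1+a}{1-a}\|\Delta x\|.$$

These inequalities give the stated constants. $\square$

**Theorem 3.2.** *Let $\theta\in(0,1]$ and $\kappa=L/\mu\ge320/\theta^2$. Suppose that $r\ge C\theta^{-2}\ln\kappa$ and $\Gamma\ge64/\theta^2$. In a sufficiently large dimension, every deterministic derivative-free method that finds a $\frac12$-solution for all $F\in\mathcal F(\mu,L,r,\Gamma)$ needs more than*

$$\frac14\Big(\frac{\theta^2\kappa}{320}\Big)^{1/(1+\theta)}$$

*evaluations in the worst case.*

*Proof.* Put $\sigma=320/(\theta^2\kappa)\le1$ and $N=\lfloor\frac14\sigma^{-1/(1+\theta)}\rfloor$. Let $Z$ be the forward shift on $\ell_2$, and define

$$M_\infty=(I-Z^*)^\theta(I-Z).$$

This operator maps vectors supported on the first $j$ coordinates to vectors supported on the first $j+1$.

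It is a Toeplitz operator with symbol $(1-\bar z)^\theta(1-z)$ on $|z|=1$. The symbol has modulus at most $4$ and argument at most $(1-\theta)\pi/2$ in absolute value. Its real part is therefore at least $\theta$ times its modulus. Parseval's identity and the Cauchy–Schwarz inequality show that $M_\infty$ is monotone, that $\|M_\infty\|\le4$, and that

$$|\langle M_\infty u,v\rangle|\le\theta^{-1}\langle M_\infty u,u\rangle^{1/2}\langle M_\infty v,v\rangle^{1/2}. \tag{3.6}$$

Let $\rho\in(0,1)$ solve $(1-\rho)^{1+\theta}=\sigma\rho$, and put $u=(\rho^{i-1})_{i\ge1}$. We have

$$(I-Z)u=(1-1/\rho)u+e_1/\rho,\qquad Z^*u=\rho u,\qquad Z^*e_1=0.$$

Hence $(M_\infty+\sigma I)u=e_1/\rho$. The part of $u$ beyond coordinate $N$ has norm $\rho^N\|u\|$, and $\rho^N\ge1-N\sigma^{1/(1+\theta)}\ge3/4$.

Let $M_k$ be the leading $k\times k$ section of $M_\infty$, and let $(M_k+\sigma I)u^k=e_1/\rho$. By coercivity, these Galerkin solutions converge to $u$. Fix $k>N$ so large that the part of $u^k$ beyond coordinate $N$ has norm greater than $\|u^k\|/2$.

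Take $n\ge k+N+1$. For $Q\in\mathbb R^{n\times k}$ with orthonormal columns, put

$$F_0(x)=\sigma x+Q(M_kQ^Tx-e_1/\rho).$$

We choose $Q$ by the resisting oracle of [7]. Denote the queries of the method by $x^1,\dots,x^N$ and its output by $x^{N+1}$. When $x^j$ is produced, choose $q_j$ orthogonal to $x^1,\dots,x^j$ and to the previous columns. Choose the remaining columns orthogonal to all these vectors. Then $F_0(x^j)$ depends only on $q_1,\dots,q_j$, so the answers are consistent. The zero of $F_0$ is $x^*=Qu^k$, and

$$\|x^{N+1}-x^*\|>\tfrac12\|x^*\|. \tag{3.7}$$

Let $S_0$ be the symmetric part of the matrix of $F_0$. Then $\sigma I\preceq S_0\preceq5I$, and the matrix of $F_0$ inherits (3.6). Thus $S_0^{-1/2}F_0(S_0^{-1/2}\,\cdot\,)$ satisfies the hypotheses of Lemma 3.3 with $\nu=1/\theta$.

Apply that lemma at the images of $x^*,x^1,\dots,x^{N+1}$, and transform back. The resulting map $F$ has the following properties:

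- It is $(\sigma/8)$-strongly monotone and $(40/\theta^2)$-Lipschitz. The ratio of these constants is $\kappa$.
- It satisfies (2.1) with $S=S_0/8$ and $\Gamma=64/\theta^2$.
- The matrix $F'-S_0/\theta$ has rank $O(\theta^{-2}\ln\kappa)$ almost everywhere, and hence so does $F'-F'^T$.

Up to a fixed scaling, $F$ therefore belongs to the stated class. It has the same zero as $F_0$ and gives the same answers to the method. By (3.7), the method fails on $F$. $\square$

**Corollary 3.1.** *For large $\kappa$, let $r=\lceil C\ln^3\kappa\rceil$ and $\Gamma=64\ln^2\kappa$. Consider finding a $\frac12$-solution on $\mathcal F(\mu,L,r,\Gamma)$, in unrestricted dimension and exact arithmetic. Every deterministic derivative-free method needs $c\kappa/\ln^2\kappa$ evaluations in the worst case. Algorithm 1 uses $\sqrt\kappa\,(\ln\kappa)^{O(1)}$ evaluations and succeeds with any prescribed probability less than one.*

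*Proof.* Take $\theta=1/\ln\kappa$ in Theorem 3.2, and apply Theorem 2.1. $\square$

## 4. THE APPLICATION TO COMPRESSIVE SENSING

Let $\mathsf A$ be a sensing matrix, and consider the $\ell_1$-regularized problem with a ridge term,

$$\min_x\ \tfrac12\|\mathsf Ax-\mathsf b\|^2+\tau\|x\|_1+\tfrac\mu2\|x\|^2. \tag{4.1}$$

Here $\tau,\mu>0$, and the objective is scaled so that $2\|\mathsf A\|^2+\mu\le1$. Following Xiao, Wang and Hu [26], split $x=u-v$ with $z=(u,v)\ge0$. Put

$$\mathsf B=(\mathsf A,-\mathsf A),\qquad\mathsf D=\mathsf B^T\mathsf B,\qquad\mathsf c=\tau\mathbf 1-\mathsf B^T\mathsf b.$$

Then (4.1) becomes

$$F(z):=\min\{z,(\mathsf D+\mu I)z+\mathsf c\}=0. \tag{4.2}$$

**Proposition 4.1.** *The map in (4.2) belongs to $\mathcal F(\mu,2,2\operatorname{rank}\mathsf A)$.*

*Proof.* The map $z-F(z)=\big(((1-\mu)I-\mathsf D)z-\mathsf c\big)_+$ is $(1-\mu)$-Lipschitz. Thus $F$ is $\mu$-strongly monotone and $2$-Lipschitz. Almost everywhere, $F'=I-\Theta+\Theta(\mathsf D+\mu I)$ for a diagonal matrix $\Theta$ with entries in $\{0,1\}$. Hence $F'-F'^T=\Theta\mathsf D-\mathsf D\Theta$, which has rank at most $2\operatorname{rank}\mathsf A$. $\square$

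The point $z-F(z)$ is a projected gradient step. Nesterov's projected method [2] can therefore be run on (4.2) with values of $F$ alone, and it has the rate $\sqrt\kappa$ up to logarithms, where $\kappa=2/\mu$.

If $\operatorname{rank}\mathsf A\ge C\ln^7\kappa$, however, the class in Proposition 4.1 has complexity $\Theta(\kappa)$ by Theorem 3.1. A dimension-free proof of acceleration for (4.2) must then use more than strong monotonicity, Lipschitz continuity and the rank of the asymmetry, whichever search direction is chosen.

## 5. THE CONCLUSION

For strongly monotone Lipschitz equations in unrestricted dimension, an asymmetry of rank $r$ costs at most a factor $O((r+1)\ln2\kappa)$ over the CG rate in the affine case. In the nonlinear case, rank $O(\ln^7\kappa)$ already gives the full complexity $\Theta(\kappa)$ of general monotone equations.

If the map has polylogarithmic asymmetry rank and polylogarithmic condition number in some unknown inner product, a randomized derivative-free method recovers the CG rate up to logarithms, in exact arithmetic. No deterministic derivative-free method can guarantee this.

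We have not optimized the powers of the logarithms or of $\Gamma$. The complexity of $\mathcal F(\mu,L,r)$ for fixed $r\ge2$ remains open, since our bounds place it only between the orders $\sqrt\kappa$ and $\kappa$.
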